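# Feature-Space Attacks against Random-Walk-based Anomaly Detection Are ∃ℝ-Complete and Can Need Exponential Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random-walk-based anomaly detection (RWAD) often runs on a proximity graph built from feature vectors. Lai et al. proved that attacking RWAD by editing the graph is NP-hard, and they used such graph-space attacks to guide attacks on the features. We prove two limits on this approach. Both concern their cosine-similarity detector with real-valued features, and hold for any fixed rational restart rate and similarity threshold in $(0,1)$. First, for every fixed number $d\ge 6$ of features, it is $\exists\mathbb R$-complete to decide whether changing $K$ feature vectors can bring one target below a given anomaly score. This remains true when the attack nodes and the desired poisoned graph are supplied. The graph-space problem, by contrast, lies in NP. Second, we construct data sets with $O(K^2)$ nodes and $O(K)$ features on which the best attack multiplies the target's PageRank by $\Theta(K)$. On the same data, the best attack with $b$-bit features multiplies it by $\Theta(\sqrt{K\min\{K,\log b\}})$, for all $b$ above a fixed polynomial in $K$. Attacks with polynomially many bits therefore lose a factor $\Omega(\sqrt{K/\log K})$, without any complexity assumption.

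**Index Terms**—Graph-based anomaly detection; Random walk; Poisoning attack; Existential theory of the reals; Lower bounds.

## I. Introduction

A standard way to find outliers in feature data is to join similar data points, run PageRank on the resulting graph, and flag the points that the walk rarely visits [2]. An adversary who wants to hide a point from this detector cannot edit the graph. It can only change the features of other points and let the graph follow.

Lai et al. [1] initiated the study of this coupling. They proved that graph-space attacks against random-walk-based anomaly detection (RWAD) are NP-hard. They then designed feature-space attacks in two stages. A graph-space attack selects the attack nodes and a poisoned graph, and gradient descent searches for features that imitate this graph.

Their work leaves the difficulty of the feature-space problem open. They regard it as a special case of the graph-space problem, but a special case need not inherit hardness. It could also be harder, because the attacker must recognize which graphs features can produce. This raises a natural question: with a perfect graph-space attack as a guide, how close to the optimum can a feature-space attack come?

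We show that the second stage is an obstacle of its own. The main contributions are as follows. Throughout, similarity is cosine similarity, and the restart rate and similarity threshold are arbitrary fixed rationals in $(0,1)$.

- We prove that the feature-space problem with a score threshold is $\exists\mathbb R$-complete, that is, as hard as solving arbitrary systems of real polynomial inequalities (Theorem 1). One target and six features suffice. Hardness persists with a score gap of $n^{-1-\delta}$ for any fixed $\delta>0$, where the average PageRank is $1/n$.
- We deduce that an exact graph-space solver cannot yield a polynomial-time algorithm for this problem unless $\exists\mathbb R\subseteq \mathrm P^{\mathrm{NP}}$. Moreover, some targets can be hidden only by features with $2^{n^{\Omega(1)}}$ bits (Corollary 1).
- We give data sets with $O(K)$ features on which limited precision costs a polynomial factor, and we determine their trade-off between bits and attack strength up to constants for $b\ge K^{O(1)}$ bits (Theorem 2). A near-optimal poisoned graph for these data simply attaches $K$ leaves to the target. Features can produce it, but only with exponentially many bits.

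**Road Map:** Related works (II) ⇒ Target model (III) ⇒ Problem statements (IV) ⇒ Complexity of feature-space attacks (V) ⇒ The price of finite precision (VI) ⇒ Conclusion (VII).

## II. Related Works

### A. Manipulating random walks and centrality

Maximizing PageRank by choosing links has been studied with a budget [3] and with a set of optional edges [4]. Hardness is also known for hiding from centrality measures [5] and for matching prescribed PageRank values [6]. In these works, as in the hardness proofs of [1], the attacker chooses among finitely many edge sets. We know of no earlier $\exists\mathbb R$-hardness result or precision lower bound for attacks on RWAD. The hub-and-leaf attack in Section VI is a geometric relative of link bombs [7].

### B. Realizing graphs by vectors

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP and is not known to lie in the polynomial hierarchy [8]. Its basic geometric complete problem is due to Mnëv [9] and Shor [10]; see [11]. Exponential bit length was established for order types in [12], for disk graphs in [13], and for sphere and dot-product graphs in [14], which also proves recognition hardness. Recent results cover penny graphs [15] and the rigidity of spherical codes of unbounded dimension [16].

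These are the closest results to ours, but their constraints are prescribed by the input. An attacker has no prescribed graph. It may move any nodes anywhere, and only one PageRank value matters. Our main task is to make that single number enforce all the constraints. For Theorem 2 we must also control attacks that abandon most of them.

We borrow several devices. Building products from reciprocals comes from [17], and confining variables to tiny ranges comes from [18]. Our gates follow the tradition of the von Staudt constructions used in [9], [10]. Forcing high precision by repeated squaring goes back at least to [12].

## III. Random-Walk-based Anomaly Detection

We use the *ProxGraphRW* model of [1]. Fix rationals $\alpha,\epsilon\in(0,1)$ and put $\beta=1-\alpha$. Each of $n$ nodes has a nonzero feature vector in $\mathbb R^d$. Only directions matter, so we identify a node with its normalized vector.

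Unit vectors $u,v$ are *adjacent* if $\langle u,v\rangle>\epsilon$. In that case $w_{uv}=\langle u,v\rangle$, and otherwise $w_{uv}=0$. In particular, $w_{vv}=1$. Let $\deg(v)=\sum_u w_{uv}$, and let $\vec s$ be PageRank with uniform restart at rate $\alpha$. The anomaly score is $\mathcal A(v)=1-\vec s(v)$.

We work with $\pi=n\vec s$ and $h(v)=\pi(v)/\deg(v)$. They are determined by

$$\deg(v)\,h(v)=\pi(v)=\alpha+\beta\sum_u w_{uv}\,h(u). \tag{1}$$

We have $\pi\ge\alpha$ and $\sum_v\pi(v)=n$. Evaluating (1) at a maximizer of $h$ shows that $h\le1$.

## IV. Problem Statements

### A. System and Threat Model

The attacker knows the data and the detector. An *attack* moves at most $K$ non-target nodes, replacing their features by arbitrary nonzero real vectors. By scaling, the domain $[-1,1]^d$ gives the same problem. An attack has *$b$ bits* if each new coordinate is a ratio of integers of absolute value at most $2^b$.

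### B. Problem definition

The following is the decision version of the formulation in [1, Section VII-B].

**Definition 1 (FA-RWAD: feature-space attacks against RWAD).** An instance consists of rational features, a target set $\mathcal T$, a set $\mathcal C$ of controllable non-target nodes, a budget $K$, and a rational $\theta$. The question is whether some attack that moves only nodes of $\mathcal C$ achieves $\mathcal A(t)\le\theta$ for all $t\in\mathcal T$.

If $\mathcal C$ contains all non-targets, the attacker selects its own attack nodes. If $|\mathcal C|=K$, they have been selected for it.

## V. Complexity Analysis

Table I compares the two spaces. For rational $\alpha>0$, the graph-space problem PA-RWAD of [1] lies in NP: guess the edits and solve a rational linear system.

**Table I: Complexity of attacks against RWAD.**

| | Complexity | Size of a successful attack |
|---|---|---|
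| Graph space | NP-complete (hardness: [1]) | polynomial |
| Feature space, $d\ge6$ | $\exists\mathbb R$-complete (Theorem 1) | can be $2^{n^{\Omega(1)}}$ bits (Corollary 1) |

**Theorem 1.** *Fix rationals $\alpha,\epsilon\in(0,1)$, an integer $d\ge6$, and $\delta>0$. Then FA-RWAD is $\exists\mathbb R$-complete. The hardness reduction outputs one target $t$, a set $\mathcal Z_0$ of $K$ nodes, and a weighted graph $G^*$, with the following properties.*

1. *In a yes-instance, there are rational attacks on $\mathcal Z_0$ with $\mathcal A(t)\le\theta-n^{-1-\delta}$ whose edge weights are arbitrarily close to those of $G^*$.*
2. *In a no-instance, every attack on any $K$ non-target nodes has $\mathcal A(t)\ge\theta+n^{-1-\delta}$.*

*In both cases the target is flagged before the attack.*

We first reduce to simple strict inequalities, and then to making nearly orthogonal vectors in $\mathbb R^3$ obtuse. Finally, we build a data set on which any near-optimal attack must solve the latter problem. In this section, implied constants depend only on $\alpha,\epsilon,d$.

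### A. Strict inequalities near zero

Let $f(a)=a/(1+2a)$, with inverse $g(a)=a/(1-2a)$. A *basic system* consists of inequalities of the forms

$$x<z,\qquad x+y<z,\qquad f(x)<z,$$

and their reverses. Variables may repeat. A solution is *small* if all values lie in $[-\frac1{10},\frac1{10}]$.

**Lemma 1.** *It is $\exists\mathbb R$-hard to distinguish basic systems with solutions arbitrarily close to $0$ from basic systems with no small solution.*

*Proof.* Given signs $\chi_{ijk}\in\{\pm1\}$ for $i<j<k$, it is $\exists\mathbb R$-hard to decide whether there are points $P_i\in\mathbb R^2$ with $\chi_{ijk}\det(P_j-P_i,P_k-P_i)>0$ for all triples [9]–[11]. These inequalities are homogeneous, so solutions can be scaled towards $0$. Put

$$q(a)=f\Big(\frac{g(a)-f(a)}2\Big)=2a^2 .$$

Since $4ab=q(a+b)-q(a)-q(b)$, each inequality takes the form $e<e'$, where $e,e'$ are constant-size expressions built with the operations below. For each subexpression $e$, introduce variables $e^-,e^+$ and the listed inequalities.

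| $e$ | lower bound | upper bound |
|---|---|---|
| variable $x$ | $e^-<x$ | $x<e^+$ |
| $e_1+e_2$ | $e^-<e_1^-+e_2^-$ | $e_1^++e_2^+<e^+$ |
| $e_1-e_2$ | $e^-+e_2^+<e_1^-$ | $e_1^+<e^++e_2^-$ |
| $e_1/2$ | $e^-+e^-<e_1^-$ | $e_1^+<e^++e^+$ |
| $f(e_1)$ | $e^-<f(e_1^-)$ | $f(e_1^+)<e^+$ |
| $g(e_1)$ | $f(e^-)<e_1^-$ | $e_1^+<f(e^+)$ |

Replace $e<e'$ by $e^+<e'^-$. In a small solution, induction shows that each subexpression is defined and satisfies $e^-<e<e^+$. Hence the original system holds.

Conversely, take a solution of the original system near $0$. Set $e^\pm=e\pm4^{j}\zeta$, where $j$ is the height of $e$ and $\zeta>0$ is sufficiently small. This solves the basic system. ∎

### B. Obtuse systems

An *obtuse system* consists of nonzero vectors $\bar p_1,\dots,\bar p_L\in\mathbb Z^3$. The first $K$ are *movable* and have distinct directions. The others are *frozen*. An orthogonal pair with at least one movable member is *tight*.

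A *solution* replaces each movable $\bar p_i$ by a real vector $p_i$ so that all tight pairs have negative inner product. It is *$\zeta$-close* if each direction changes by at most $\zeta$.

**Lemma 2.** *From a basic system of size $m$, one can compute in polynomial time an obtuse system with entries bounded by $\mathrm{poly}(m)$, and a number $\zeta_0=1/\mathrm{poly}(m)$, such that:*

*(a) If the basic system has solutions arbitrarily close to $0$, then there are $\zeta$-close solutions for all $\zeta>0$.*

*(b) Every $\zeta_0$-close solution gives a small solution of the basic system. Each variable is a ratio of two linear forms in one $p_i$, with integer coefficients bounded by $\mathrm{poly}(m)$.*

*Proof.* Call the given variables *primary* and the given inequalities *main*. Replace each occurrence of a variable $x$ on the larger side of an inequality by a fresh *secondary* variable $x'$, and add the *copy* inequality $x'<x$. This preserves the existence of small solutions and of solutions arbitrarily close to $0$.

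We build a planar configuration of movable points (*joints*), movable lines (*rods*), frozen points (*pivots*) and frozen lines (*walls*). Each object has a nominal position. Each constraint concerns a nominally incident point and line, and requires the point to lie strictly on a given side of the line.

*Links.* A *link* of sign $\tau\in\{\pm1\}$ consists of a non-vertical rod through two joints and a pivot between them. For $\tau=+1$, both joints must lie below the rod and the pivot above it. For $\tau=-1$, the sides are reversed.

Near the nominal position, a suitable rod exists exactly when the pivot is above (respectively below) the segment between the joints. The rod can then be taken arbitrarily close to that segment.

*Terminals.* A *terminal* of orientation $\omega\in\{\pm1\}$ is a joint with a vertical wall, which requires its horizontal displacement to have sign $-\omega$. Its *value* is its vertical displacement. Every link at a terminal will satisfy

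$$\omega=\tau\cdot\operatorname{sign}(\text{slope of the rod}). \tag{2}$$

By (2), sliding a terminal horizontally onto its wall keeps it on the correct side of all its rods. Conversely, a terminal on its wall can be pushed slightly off it, since all constraints are strict. We may therefore assume that terminals move only vertically. Each variable gets one terminal.

*Gates.* Each inequality gets a gate. In local coordinates, a gate has a central joint at the origin, with displacement $(\xi,\eta)$. An *arm* $(\sigma,k,\mu)$, where $\sigma=\pm1$, is a link from this joint, with pivot $\sigma(1,\mu)$, to a terminal at $\sigma(1+k)(1,\mu)$. We call that terminal a *port*.

Suppose that the arm has sign $\tau$ and the port has value $a'$. Interpolating heights above the nominal rod shows that the arm imposes

$$\tau(a'+R)<0,\qquad R=\frac{k(\eta-\mu\xi)}{1-\sigma\xi}.$$

Join the port to the terminal of a variable $a$ by an *external* link of sign $-\tau$, with its pivot at the midpoint. This imposes $\tau(a+a')>0$. Eliminating $a'$ leaves exactly $\tau(a-R)>0$. Thus $\tau=+1$ for a variable on the larger side of an inequality, and $\tau=-1$ for one on the smaller side.

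The arms $(1,1,1)$, $(1,1,3)$, $(1,2,2)$ and $(-1,\frac12,2)$ give

$$R_1=\frac{\eta-\xi}{1-\xi},\quad R_2=\frac{\eta-3\xi}{1-\xi},\quad R_3=R_1+R_2,\quad R_4=\frac{\eta/2-\xi}{1+\xi}.$$

The gates are listed below. For a reversed inequality, reverse every entry in its row.

| inequality | arms | wall at the central joint |
|---|---|---|
| $x+y<z$ | $x<R_1,\ y<R_2,\ R_3<z$ | none |
| $x<z$ | $x<R_1,\ R_3<z$ | $\eta>3\xi$ |
| $f(x)<z$ | $x<R_4,\ R_1<z$ | $\eta>0$ |

For $|\xi|,|\eta|\le\frac1{10}$, the two walls say exactly that $R_1<R_3$ and $f(R_4)<R_1$. The latter follows from

$$R_1-f(R_4)=\frac{\eta\,(1-3\xi+2\eta)}{2(1-\xi)(1-\xi+\eta)}.$$

So each gate implies its inequality. Each of $(R_1,R_2)$, $(R_1,R_3)$ and $(R_1,R_4)$ is a local diffeomorphism fixing the origin. Hence a solution of the inequality near $0$ extends to the gate with displacements near $0$.

*Placement.* Let $\Lambda$ be a large polynomial in $m$. Place the variable terminals at integer points of $[0,\Lambda]^2$. Translate the main gates by integer vectors in $[-3\Lambda,-2\Lambda]\times[2\Lambda,3\Lambda]$. Mirror the copy gates in the vertical axis, and translate them by integer vectors in $[2\Lambda,3\Lambda]^2$.

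At a main gate, arms have positive slope and external links have negative slope. At a copy gate, the opposite holds. So (2) is satisfied by taking

- $\omega=\tau$ at main ports and $\omega=-\tau$ at copy ports, where $\tau$ is the sign of the arm;
- $\omega=-1$ at primary variables and $\omega=+1$ at secondary variables.

The ports of $R_1$ and $R_2$ in an addition gate have the same orientation and share one wall.

We need distinct joints, and no unintended incidence that involves a movable object. Within a gate, this holds by inspection. Every other bad event implies the vanishing of a nonzero polynomial of degree at most two in the translations:

- Different gates and variable terminals are translated independently.
- Consider an external rod $VP$, where $P$ is the port, and another joint or gate pivot $Q$. If $Q$ is in the gate of $P$, moving $V$ destroys collinearity. Otherwise, moving $Q$ does.
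- The midpoint of $VP$ leaves any rod not ending at $V$ when $V$ moves. It lies on a rod $VP'$ only if $P$ does, which is the previous case.

There are polynomially many such polynomials. Fix the coordinates one at a time, keeping every polynomial nonzero. This is possible once $\Lambda$ exceeds the sum of their degrees. The rods are now distinct as well, since each contains only its own two joints.

*Vectors.* Represent a joint $(X,Y)$ by $(X,Y,1)$, a pivot by $-(X,Y,1)$, and a rod $Y=\mu X+c$ of sign $\tau$ by $\tau(-\mu,1,-c)$. Represent a wall by the coefficients of an affine function that vanishes on it and is negative on the allowed side. Each constraint now says that an inner product is negative.

Apply an invertible matrix $\Gamma$ to the point vectors and $\Gamma^{-\top}$ to the line vectors. This preserves point–line products. Choose $\Gamma$ so that no two point vectors are orthogonal, no two line vectors are orthogonal, and no point vector is parallel to a line vector. As $\Gamma^\top\Gamma$ ranges over an open set of symmetric matrices, each requirement again amounts to avoiding the zeros of a nonzero polynomial of bounded degree. The same procedure finds an integer $\Gamma$ with polynomially bounded entries.

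After clearing denominators, the tight pairs are exactly the constraints, and (a) follows. All numerators and denominators used are polynomially bounded. So for some $\zeta_0=1/\mathrm{poly}(m)$, a $\zeta_0$-close solution decodes to joints displaced by at most $\frac1{10}$ and rods whose slopes keep their signs. This gives (b). ∎

### C. The data set

Fix an obtuse system from Lemma 2, and put $\hat p_i=\bar p_i/|\bar p_i|$. Choose $N=\mathrm{poly}(m)$, larger than a suitable constant, such that:

- $L+d\le N/10$ and $\zeta_0\ge1/N$;
- the movable $\hat p_i$ are at least $N^{-1/4}$ apart;
- each nonzero $|\langle\hat p_i,\hat p_j\rangle|$ is at least $N^{-1/2}$.

Set

$$\bar\epsilon=\epsilon+\tfrac1N,\qquad A=\bar\epsilon N^4,\qquad B=N^{10},\qquad D=\bar\epsilon N^{23},\qquad r=N^{-50}.$$

Write $\kappa=(1-\epsilon)/\epsilon$ as a sum of four rational squares. The corresponding quaternion multiplication matrix has four orthogonal rational rows of squared length $\kappa$. Hence $\mathbb R^d$ has an orthonormal basis $e_0,\dots,e_{d-1}$ for which $e_0$, $\sqrt\kappa e_1,\dots,\sqrt\kappa e_4$ and $e_5,\dots,e_{d-1}$ are rational. We use coordinates in this basis, and identify $\mathbb R^3$ with the span of $e_1,e_2,e_3$.

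For a unit vector $p\perp e_0$, define $[p]=\sqrt\epsilon\,e_0+\sqrt{1-\epsilon}\,p$. Then

$$\langle[p],[p']\rangle=\epsilon+(1-\epsilon)\langle p,p'\rangle. \tag{3}$$

The direction of $[p]$ is rational whenever $\sqrt\kappa\,p$ is rational.

*Target, sources and slots.* The target is $t=[e_4]$. There is a *common source* node $u=[-e_4]$. The *slots* are the positions $\bar x_i=[\hat p_i]$ for $i\le K$, and they are initially empty.

Each slot has a *private source* node

$$u_i=\cos\psi_0\;e_0+\sin\psi_0\;\hat p_i,\qquad \psi_0=\arccos\sqrt\epsilon+\arccos\bar\epsilon .$$

Then $\langle u_i,\bar x_i\rangle=\bar\epsilon$. The inner products of $u_i$ with $t$, $u$ and the other slots are at most $\epsilon-1/N$, and so is $\langle t,u\rangle=2\epsilon-1$.

Call the positions $t,u,u_i,\bar x_i$ *sites*. They lie in $H=\operatorname{span}(e_0,\dots,e_4)$ and are $\Omega(N^{-1/4})$ apart.

*Guards.* Let $\nu$ range over $\sqrt\kappa\,\bar p_j$ for frozen $j$, and over $-e_5,\dots,-e_{d-1}$. Rescale $\nu$ by a positive rational so that $\kappa/16\le|\nu|^2\le\kappa/4$. Add a *guard* node $[p_\nu]$, where

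$$p_\nu=\frac{2\sqrt\kappa\,\nu+(\kappa-|\nu|^2)\,e_4}{\kappa+|\nu|^2}.$$

This is a unit vector, and $\sqrt\kappa\,p_\nu$ is rational. Its $e_4$-coordinate lies in $[\frac35,\frac{15}{17}]$. So guards are at distance $\Omega(1)$ from all sites and are not adjacent to $u$.

A *contact* is a slot–slot or slot–guard pair with inner product exactly $\epsilon$. By (3), the contacts are the tight pairs, together with all pairs of a slot and a guard of some $-e_j$. For every other slot–slot or slot–guard pair, the inner product differs from $\epsilon$ by at least $1/N$.

*Ballast.* For each site $\sigma$, add identical *ballast* nodes at $\bar\epsilon\sigma+\sqrt{1-\bar\epsilon^2}\,e_5$. Their inner product is $\bar\epsilon$ with $\sigma$ and at most $\epsilon-1/N$ with every other site. Round the ballast and the private source nodes to rational directions, with error at most $r^3$.

Use $N^4$ ballast nodes for $u$, $N^{23}$ for each slot, and $N^{50}$ for $t$. For $u_i$, choose the number so that, before the attack,

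$$B_i:=\deg(u_i)-\beta\sum_j w_{u_iu_j}\quad\text{satisfies}\quad|B_i-B|\le\tfrac23\bar\epsilon. \tag{4}$$

This is possible because each ballast node adds $\bar\epsilon\pm2r^3$ to $B_i$.

*Reservoirs.* The last ingredient makes all positions away from the sites useless.

**Lemma 3.** *One can compute $J=\mathrm{poly}(N)$ rational directions, called centres, with two properties. Every unit vector at distance at least $r$ from all sites is adjacent to a centre. No unit vector within $r^3$ of a site is adjacent to a centre.*

*Proof.* Let $z$ be at distance at least $r$ from all sites. Write $z=\cos\varphi\,z'+\sin\varphi\,z''$, with unit vectors $z'\in H$ and $z''\perp H$, and $\varphi\in[0,\frac\pi2]$. Consider $y=\cos\psi\,z'+\sin\psi\,z''$. Then $\langle y,z\rangle=\cos(\psi-\varphi)$, and $\langle y,\sigma\rangle=\cos\psi\,\langle z',\sigma\rangle$ for each site $\sigma$.

If $\varphi\ge r/2$, take $\psi=\max\{\varphi,\arccos\epsilon+r/4\}$. Otherwise $\langle z',\sigma\rangle\le1-r^2/8$ for all sites, and we take $\cos\psi=\epsilon(1+r^2/16)$. In both cases, for a constant $c_0>0$,

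$$\langle y,z\rangle\ge\epsilon+c_0r^2,\qquad\langle y,\sigma\rangle\le\epsilon-c_0r^2\quad\text{for all sites }\sigma.$$

Take a $(c_0r^2/4)$-net of rational directions. Keep the members whose inner product with every site is at most $\epsilon-c_0r^2/2$. The net has polynomial size because $d$ is fixed. ∎

Let $n'$ be $K$ plus the number of nodes so far. Add $M=n'(J+N)N^{51+\lceil50/\delta\rceil}$ copies of each centre. This completes the data set, which has polynomial size.

Let $\mathcal Z_0$ be any $K$ ballast nodes of $u$. To obtain $G^*$, put one node of $\mathcal Z_0$ exactly in each slot and form the proximity graph. Then join these $K$ nodes to $t$ and to $u$ by edges of weight $\epsilon$. Stars denote quantities computed in $G^*$.

Call an attack *faithful* if it moves one node to within $r$ of each slot, these nodes are adjacent to both $t$ and $u$, and no contact becomes an edge.

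**Lemma 4.** *(a) In a faithful attack, the projections of the moved nodes onto $\mathbb R^3$ form a $\zeta_0$-close solution. (b) If $\zeta$-close solutions exist for all $\zeta>0$, then rational attacks on $\mathcal Z_0$ produce weights arbitrarily close to those of $G^*$.*

*Proof.* (a) Let $x$ be a moved node. Adjacency to $t$ and $u$ gives

$$\sqrt\epsilon\,x_0>\epsilon+\sqrt{1-\epsilon}\,|x_4|,$$

and in particular $x_0>\sqrt\epsilon$. Let $y$ be a guard or another moved node. Then $y_0\ge\sqrt\epsilon$, so $|y_4|\le\sqrt{1-\epsilon}$, and hence $x_0y_0+x_4y_4>\epsilon$. If $x$ and $y$ are not adjacent, it follows that

$$x_1y_1+x_2y_2+x_3y_3+\sum_{j\ge5}x_jy_j<0 .$$

The guards of the vectors $-e_j$ therefore force $x_j>0$ for all $j\ge5$. So the last sum is nonnegative for every tight pair, and the projections have negative inner product. Their directions are within $O(r)$ of the $\hat p_i$.

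(b) Normalize a $\zeta$-close solution, and tilt each $p_i$ slightly towards $e_5+\dots+e_{d-1}$. By (3), the positions $[p_i]$ make every contact strictly smaller than $\epsilon$. Now move them towards $e_0$ by a much smaller amount, so that they become adjacent to $t$ and $u$. All these inequalities are strict, so rational positions exist. Apart from contacts, $t$ and $u$, no pair involving a slot is at the threshold. Hence all weights converge to those of $G^*$ as $\zeta$ and the perturbations tend to $0$. ∎

### D. One score enforces every constraint

**Lemma 5.** *Every attack that is not faithful has $\pi(t)\le\pi^*(t)-N^{-47}$.*

*Proof.* Fix any attack. The estimates below also hold in $G^*$, which passes each of the four tests that follow.

Call a node *heavy* if it is adjacent to a centre, and *light* otherwise. Light nodes lie within $r$ of a site. They consist of $t$, the unmoved sources and some moved nodes, so there are at most $N$ of them.

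Heavy nodes have degree at least $\epsilon M/2$. Their $h$-values therefore sum to at most $2n/(\epsilon M)=O(J)$. By (1), every node has $\pi=O(J+N)$, so every heavy node has $h=O((J+N)/M)$. A light node has at most $n'$ neighbours. Consequently, for light $v$,

$$\deg(v)h(v)=\alpha+\beta\sum_{v'\text{ light}}w_{vv'}h(v')+O(r). \tag{5}$$

A light node near $u$, near a private source, or near a slot has degree $A+O(N)$, $B+O(N)$, or $D+O(N)$, respectively. Near $t$ its degree is $\Omega(N^{50})$. Applying (5) at the largest light $h$-value shows that this value is $O(1/A)$. Thus every light node has $\pi=\alpha+O(N/A)$ and $h=O(1/\deg)$.

Let $S$ be the set of light nodes that are near a slot and adjacent to $t$. Their weights to $t$ are $\epsilon+O(r)$, so (5) gives

$$\Phi:=\frac{D(\pi(t)-\alpha)}{\beta\epsilon}=\sum_{z\in S}D\,h(z)+O(N^{-26}).$$

Since $D^2=\Theta(N^{46})$, it suffices to show that $\Phi\le\Phi^*-\Omega(1/D)$.

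*Test 1: all $K$ nodes go to slots.* We have $\Phi=\alpha|S|+O(N^2/A)$. If $|S|<K$, the attack loses $\Omega(1)$ against $\Phi^*$. So assume $|S|=K$. Then $S$ is the set of all moved nodes.

*Test 2: they come from the ballast of $u$ and are adjacent to $u$.* Let $\ell$ of them come from this ballast. Let $j$ of them be adjacent to $u$, with $j=0$ if $u$ was moved. Let $k_i$ of them be near slot $i$. By (5),

$$\Phi=\alpha K+\beta\epsilon\,j\,h(u)+\beta\bar\epsilon\sum_i k_i\,h(u_i)+O(N^2/D), \tag{6}$$

where moved sources are omitted. If $u$ is unmoved, (5) also gives

$$h(u)=\frac{\alpha}{\alpha+A-\bar\epsilon\ell+\epsilon j}+O\Big(\frac N{AD}\Big). \tag{7}$$

The function $j/(\alpha+A-\bar\epsilon\ell+\epsilon j)$ is nondecreasing in $j$ and $\ell$. Unless $j=\ell=K$, it falls short of its maximum by $\Omega(A^{-2})=\Omega(N^{-8})$. The later terms of (6) are $O(N/B)=O(N^{-9})$ and cannot compensate. So assume $j=\ell=K$. In particular, all sources, guards and other ballast stay in place.

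*Test 3: each slot receives one node.* Equation (5) at $u_i$ now reads

$$(B_i+\bar\epsilon k_i)h(u_i)=\alpha+\beta\sum_{i'}w_{u_iu_{i'}}\big(h(u_{i'})-h(u_i)\big)+O(N/D). \tag{8}$$

Directly from (5), $h(u_i)=\alpha/B+O(N/B^2)$. So the sum in (8) is $O(N^2/B^2)$, and

$$\sum_i k_ih(u_i)=\frac{\alpha K}B-\frac\alpha{B^2}\sum_i k_i(B_i-B+\bar\epsilon k_i)+O(N^3/B^3).$$

As $\sum_i k_i=K$, the last sum exceeds its value at $k_1=\dots=k_K=1$ by

$$\sum_i(B_i-B)(k_i-1)+\bar\epsilon\sum_i(k_i-1)^2\ \ge\ \frac{\bar\epsilon}3\sum_i(k_i-1)^2 .$$

Here we used (4) and the integrality of the $k_i$. If some $k_i\ne1$, the loss is $\Omega(N^{-20})$, while all errors in (6) are $O(N^{-21})$. So assume that slot $i$ holds exactly one node $z_i$.

*Test 4: no contact is an edge.* Put $c_i=\alpha+\beta\epsilon h(u)+\beta\bar\epsilon h(u_i)$. The system (8) is the same as in $G^*$ up to its error term, and it is diagonally dominant with margin $\Omega(B)$. Together with (7), this gives $c_i=c_i^*+O(N/(AD))$.

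Let $a_i$ be the total weight from $z_i$ to $S$, including its loop. Let $b_i$ be its total weight to the guards. Then

$$\deg(z_i)=D+2\epsilon+\bar\epsilon+a_i+b_i+O(Dr).$$

Every $z\in S$ has $h(z)=\alpha/D+O(N/(AD))$. Hence (5) yields

$$D\,h(z_i)=c_i-\frac\alpha D\big(2\epsilon+\bar\epsilon+\alpha a_i+b_i\big)+O\Big(\frac{N^2}{AD}\Big).$$

The weights of non-contacts differ from those in $G^*$ by $O(r)$. A contact has weight $0$ in $G^*$, and weight more than $\epsilon$ if it becomes an edge. So if any contact is an edge, summing over $i$ gives

$$\Phi\le\Phi^*-\frac{\alpha^2\epsilon}D+O\Big(\frac1{ND}\Big).$$

An attack that passes all four tests is faithful. This proves the lemma. ∎

### E. Completing the proof

*Proof of Theorem 1.* For membership, quantify over indicators of the moved nodes, the new features, their norms, the weights and $h$. The budget, the definition of the weights, equation (1) and the score condition form a formula of polynomial size.

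For hardness, apply Lemmas 1 and 2 and build the data set. We can approximate $\pi^*(t)$ to inverse-polynomial accuracy in polynomial time. Choose a rational $\theta$ with

$$\big|\,n(1-\theta)-\pi^*(t)+\tfrac12N^{-47}\big|\le\tfrac1{10}N^{-47}.$$

In a yes-instance, Lemma 4(b) and the continuity of PageRank give attacks with $\pi(t)$ arbitrarily close to $\pi^*(t)$. In a no-instance, Lemmas 2(b) and 4(a) exclude faithful attacks, so Lemma 5 applies to every attack. Since $n^{-\delta}\le N^{-50}$, both gaps follow. The empty attack is not faithful, so $t$ is initially flagged. ∎

**Corollary 1.** *Fix $\alpha,\epsilon,d$ as in Theorem 1.*

*(a) Unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an exact PA-RWAD solver decides FA-RWAD, even if it is given $\mathcal Z_0$ and $G^*$.*

*(b) There are infinitely many single-target instances that admit a successful rational attack, but none with fewer than $2^{n^{\Omega(1)}}$ bits.*

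*Proof.* Part (a) holds because PA-RWAD is in NP and the reduction itself produces $\mathcal Z_0$ and $G^*$.

For (b), apply the translation in Lemma 1 to the inequalities $x_i<x_i+x_i$ and $x_{i+1}<q(x_i)$ in variables $x_1,\dots,x_m$. They have solutions arbitrarily close to $0$, and the resulting instance has $n=\mathrm{poly}(m)$.

A successful attack is faithful, so it gives a small solution. There $0<2x_{i+1}<(2x_i)^2$, whence $0<x_m<2^{-2^{m-1}}$. By Lemma 2(b), $x_m$ is a ratio of two linear forms in one raw feature vector, with polynomially bounded integer coefficients. That vector therefore needs $\Omega(2^m)$ bits. ∎

## VI. The Price of Finite Precision

Corollary 1 concerns a small gap in the score. With more features, finite precision loses almost all of the attainable effect.

**Theorem 2.** *Fix rationals $\alpha,\epsilon\in(0,1)$. There is a constant $C$ with the following property. For every $K\ge2$, there is a data set with $n=\Theta(K^2)$ nodes, $6K+5$ rational features of $\mathrm{poly}(K)$ bits, and a target with $\pi(t)=\Theta(1)$, such that:*

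1. *The supremum of $\pi(t)$ over all attacks with budget $K$ is $\Theta(K)$.*
2. *For every $b\ge2$, every $b$-bit attack has $\pi(t)=O\big(\sqrt{K\min\{K,\log b\}}\big)$.*
3. *For every $b\ge K^C$, some $b$-bit attack has $\pi(t)=\Omega\big(\sqrt{K\min\{K,\log b\}}\big)$.*

Thus any attack with $\mathrm{poly}(n)$ bits, however it is found, lowers the anomaly score by a factor $\Omega(n^{1/4}/\sqrt{\log n})$ less than the optimum. In this section, implied constants depend only on $\alpha$ and $\epsilon$.

### A. Construction

Let $d=6K+5$, and let $t$ be the first coordinate vector. Put $\gamma=1/\epsilon-1$ and $R^2=1/\epsilon^2-1$. For $y\perp t$ with $|y|=R$, the unit vector $z(y)=\epsilon(t+y)$ has inner product exactly $\epsilon$ with $t$. Moreover,

$$\langle z(y),z(y')\rangle=\epsilon+\epsilon^2(\langle y,y'\rangle-\gamma). \tag{9}$$

In $t^\perp$, choose rational vectors $o_0,\dots,o_K$ on disjoint blocks of four coordinates, with $|o_0|^2=\gamma$ and $|o_i|^2=R^2-\gamma$ for $i\ge1$. Let $e_1,\dots,e_K$ be further coordinate vectors. The remaining $K$ coordinates are *spare*. Define

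$$y_i=o_0+o_i,\qquad v_j=e_j+\sum_{1\le i<j}\frac{o_i}{|o_i|^2}.$$

Then $|y_i|=R$, $\langle y_i,y_j\rangle=\gamma$ for $i\ne j$, and $1\le|v_j|^2=O(K)$. Also, $\langle y_i,v_j\rangle$ equals $1$ if $i<j$ and $0$ otherwise.

Let $\eta=c/K$, where $c>0$ is a sufficiently small rational constant. The $2K$ vectors $y_i$ and $y_i+\eta v_i$ are linearly independent. Extend them to a basis of $t^\perp$ by coordinate vectors scaled to length $\eta$. Add one more vector: a negative rational multiple of the sum of this basis, of length at most $\eta$. The convex hull $P$ of these $d$ vectors is a simplex with $0$ in its interior.

Write the facet inequalities of $P$ as $\langle y,\nu\rangle\le1$. Each $\nu$ is rational with $\mathrm{poly}(K)$ bits. Every facet contains a vertex of length at most $\eta$, so $|\nu|\ge1/\eta$. Define the *centres*

$$g_\nu=t-\frac{2(t-\nu)}{1+|\nu|^2}.$$

They are rational unit vectors within $2\eta$ of $t$, and

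$$\langle z(y),g_\nu\rangle=\epsilon-\frac{2\epsilon(1-\langle y,\nu\rangle)}{1+|\nu|^2}. \tag{10}$$

The data set consists of $t$ and $2K$ copies of each centre. All its nodes are pairwise adjacent. Their $h$-values thus sum to at most $1/\epsilon$, and $\pi(t)=\Theta(1)$.

### B. Upper bound

Call a position *free* if it is adjacent to $t$ but to no centre.

**Lemma 6.** *A set of pairwise non-adjacent free positions with $b$-bit features has at most $\log_2b+O(1)$ members.*

*Proof.* Push a free position $z$ away from $t$, along their great circle, until it reaches a point $z(y)$. Then $z=\lambda t+\lambda'z(y)$ with $\lambda,\lambda'>0$ and $\lambda+\lambda'>1$. So a unit vector whose inner products with $t$ and $z(y)$ are both at least $\epsilon$ is adjacent to $z$.

Applying this to the centres and using (10) shows that $y\in P$. Applying it twice and using (9) shows that two non-adjacent free positions satisfy

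$$\langle y,y'\rangle<\gamma. \tag{11}$$

We claim that there are $i\ge1$ and $s\in[0,\eta]$ with

$$|y-y_i-sv_i|=O(Ks^2). \tag{12}$$

Write $y$ as a convex combination $\sum_{j=0}^K\lambda_ja_j$, where $|a_0|\le\eta$ and $a_j=y_j+s_jv_j$ with $s_j\in[0,\eta]$. The points $a_j$ are at pairwise distance $\Theta(1)$, and

$$R^2=\sum_j\lambda_j|a_j|^2-\sum_{j<l}\lambda_j\lambda_l|a_j-a_l|^2 .$$

Let $\lambda_i$ be the largest coefficient. Then $\sum_{j<l}\lambda_j\lambda_l\ge(1-\lambda_i)/2$. Also $|a_j|^2\le R^2+O(K\eta^2)$ for all $j$. For small $c$, it follows that

$$\lambda_i(|a_i|^2-R^2)\ge\Omega(1-\lambda_i).$$

This excludes $i=0$ and gives $1-\lambda_i=O(Ks_i^2)$, which proves (12).

Now take two non-adjacent free positions, with parameters $(i,s)$ and $(j,s')$. Their indices differ, since otherwise $\langle y,y'\rangle$ would be close to $R^2>\gamma$. If $i<j$, then (12) gives

$$\langle y,y'\rangle\ge\gamma+s'-C_1K(s^2+s'^2),$$

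with $C_1\ge1$ independent of $c$. Choose $c$ so that $C_1K\eta\le\frac14$. Then (11) implies $s'<2C_1Ks^2$. In terms of $\tau=2C_1Ks\le\frac12$, this says that $0\le\tau'<\tau^2$.

Order $k\ge2$ pairwise non-adjacent free positions by index. The next-to-last has $0<s\le2^{-2^{k-2}}$. By (12), its vector $y$ has $e_i$-coordinate in $[s/2,2s]$, and some coordinate in the block of $o_0$ has absolute value $\Omega(1)$. The ratio of these two coordinates is the same in the raw feature vector, where it is at least $2^{-2b}$ in absolute value. Hence $2^{k-2}\le2b+O(1)$. ∎

*Proof of the upper bounds in Theorem 2.* Let $\mathcal Z$ be the set of moved nodes. The unmoved nodes form a clique of size at least $n/2$, so their $h$-values sum to at most $2/\epsilon$. Summing (1) over $\mathcal Z$ gives

$$\sum_{z\in\mathcal Z}\pi(z)\le\alpha K+\beta\sum_{z\in\mathcal Z}\pi(z)+\frac{2K}\epsilon,$$

so this sum is $O(K)$.

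Let $W\subseteq\mathcal Z$ be the moved nodes adjacent to $t$. Let $a$ be the independence number of the graph on its free members. The other members of $W$ have degree at least $\epsilon K$.

The Caro–Wei inequality [19] states that a simple graph with degrees $d_v$ has an independent set of size at least $\sum_v1/(1+d_v)$. It follows that $\sum_{z\in W}1/\deg(z)\le(a+1)/\epsilon$. By Cauchy–Schwarz and $h\le1$,

$$\sum_{z\in W}h(z)\le\Big(\sum_{z\in W}\pi(z)\Big)^{1/2}\Big(\sum_{z\in W}\frac1{\deg(z)}\Big)^{1/2}=O\big(\sqrt{K(a+1)}\big).$$

Thus $\pi(t)=O(\sqrt{K(a+1)})$. We always have $a\le K$, and Lemma 6 bounds $a$ for $b$-bit attacks. ∎

### C. A matching attack

*Proof of the lower bounds in Theorem 2.* Fix $1\le a\le K$. Put $s_1=\eta$ and $s_{i+1}=s_i^3$. For $i\le a$, rescale $y_i+s_iv_i\in P$ to a vector $y_i'$ of length $R$. The scaling factor is at most $1-\Omega(s_i^2)$. Therefore $\langle y_i',\nu\rangle\le1-\Omega(s_i^2)$ for all facets. For $i<j$ we also get

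$$\langle y_i',y_j'\rangle\le\big(\gamma+O(s_i^3)\big)\big(1-\Omega(s_i^2)\big)\le\gamma-\Omega(s_i^2).$$

By (9) and (10), the vectors $z(y_i')$ have inner product at most $\epsilon-4\mu$ with each other and with all centres, for some $0<\mu\le\eta$ with $\log(1/\mu)\le3^a\,\mathrm{poly}(K)$. Rotate each towards $t$ by the angle $\mu$. This gives pairwise non-adjacent free positions $z_1,\dots,z_a$.

For $a=K$, nodes at these positions are leaves attached to $t$. Each has $h\ge\alpha/2$, so $\pi(t)\ge\alpha\beta\epsilon K/2$. This proves part 1.

For part 3, let $a\le K/2$ and $k=\lfloor\sqrt{K/(2a)}\rfloor$. Take distinct spare coordinate vectors $f_{ij}$ and $f_{ijl}$ for $i\le a$ and $j,l\le k$. There are enough, because $a(k+k^2)\le K$. Put $\zeta=\mu^2$ and $c_1=\sqrt{(\epsilon-\epsilon^2)/2}$. Place *hubs* and *leaves* at

$$z_{ij}=\frac{z_i+\zeta f_{ij}}{\sqrt{1+\zeta^2}},\qquad z_{ijl}=\Big(\epsilon-\frac{c_1\zeta}2\Big)z_i+c_1f_{ij}+c_2f_{ijl},$$

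where $c_2$ makes $z_{ijl}$ a unit vector.

The hubs are free, and hubs with different $i$ are non-adjacent. The inner products of a leaf are as follows:

- $(\epsilon+c_1\zeta/2)/\sqrt{1+\zeta^2}$ with its own hub;
- at most $\epsilon-c_1\zeta/2$ with any other hub;
- at most $\epsilon^2+c_1^2$ with any other leaf;
- at most $\epsilon^2+O(\eta)$ with $t$ and the centres.

So each leaf is adjacent only to itself and its hub. All these comparisons with $\epsilon$ have margin $\Omega(\zeta)$. They survive rounding to $O(\log(K/\zeta))\le3^aK^{C/2}$ bits, for a large constant $C$.

Each leaf has $h\ge\alpha/2$. Each hub has $k$ leaves and degree at most $2k+1$, so (1) gives it $h\ge\alpha\beta\epsilon/6$. Hence $\pi(t)=\Omega(ak)=\Omega(\sqrt{Ka})$. For $b\ge K^C$, take $a=\min\{\lfloor K/2\rfloor,\lfloor\frac12\log_3b\rfloor\}$. ∎

## VII. Conclusion

For the cosine-similarity detector, knowing a good poisoned graph does not make a feature-space attack easy. With six or more features, deciding whether one target can be hidden is $\exists\mathbb R$-complete even when that graph is given. With $O(K)$ features, attacks of polynomial bit length can fall short of the optimum by a factor $\Omega(\sqrt{K/\log K})$.

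These are worst-case results. They rely on the sharp similarity threshold, and they do not conflict with the empirical success of graph guidance in [1]. Our proofs do not cover two to five features, discrete feature domains, or detectors that flag a fixed number of top-ranked nodes. It also remains open whether some data set makes finite precision cost substantially more than $\sqrt K$.
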